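# Link Failures Can Make Resilient Average Consensus Exact: A Tight Condition for Known Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a broadcast network with independent random link failures can compute its average when some nodes misbehave and no trusted isolation mechanism exists. The graph may be directed, and the possible sets of colluding nodes may form any family whose members leave the normal nodes strongly connected. We assume that the graph, the link probabilities and this family are known, that initial states in $[0,1]$ are announced reliably to neighbors, and that misbehaving nodes learn only the packets that reach one of them. We give a formula for the optimal worst-case error of every node, and an overhearing-based detection and consensus (ODC) algorithm that attains it in finite time almost surely. This yields a necessary and sufficient condition for exact average consensus, and shows that link failures can help. On any undirected graph whose links all fail with positive probability, the exact average is reached against any number of pairwise non-adjacent misbehaving nodes. With reliable links, one such node can force an error of $1/2-2/N$ on every algorithm in an $N$-node ladder. Link failures can also double the number of tolerable misbehaving nodes. The packet size of ODC grows linearly with the size of the family.

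## 1 INTRODUCTION

Average consensus underlies distributed estimation, optimization and resource allocation. In wireless networks it faces two difficulties at once: nodes may misbehave, and links may fail. Existing work on misbehaving nodes falls into two categories.

The first category seeks agreement on a safe value. Mean-Subsequence-Reduced algorithms achieve this on robust graphs [2], and Khan *et al.* [3] find the tight condition for binary agreement under local broadcast. The agreed value need not be the average.

The second category seeks the average itself. With reliable links, connectivity $2f+1$ suffices to recover the initial states or to identify $f$ attackers [4,5]. Zheng *et al.* [1] detect errors through two-hop information and compensate for them. They assume that no two misbehaving nodes are adjacent, and that a detected node can be isolated by all normal nodes. They obtain the exact average over reliable links, and the average in expectation under link failures. Later algorithms use trust assessments or direct two-hop transmissions [6], and secure notification or majority voting [7].

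These results leave open which networks can compute the average with no trusted mechanism, and what link failures really cost. We answer both questions for known networks. The starting observation is that a failed link also deprives the attacker. To invent a consistent story about part of the network, a coalition must imitate the nodes of that part. Together, those nodes overhear a predictable fraction of the packets of a common neighbor. A coalition with fewer receivers overhears less, and the deficit can be tested. With reliable links, one receiver hears everything and the test disappears.

Under Assumptions 1–3 below, our contributions are as follows.

- We find the optimal asymptotic worst-case error of every node, for arbitrary directed graphs, link probabilities and families of misbehaving sets (Theorems 1 and 2).
- We give a necessary and sufficient condition for exact average consensus. For families closed under subsets, its failure rules out even consensus in expectation in the sense of [1] (Theorem 3).
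- For the non-adjacent attackers of [1] on undirected graphs, we prove that lossy links always allow exact consensus without isolation (Corollary 1). Reliable links do not (Section 5.1).
- For $f$ arbitrary attackers on undirected graphs, lossy links lower the sufficient connectivity from $2f+1$ to $2f$. On some graphs they lower the required connectivity to $f+1$ (Corollary 2 and Section 5.2).

The closest earlier work concerns message transmission over *reliable* local broadcast. Franklin and Wright [8] use overheard broadcasts as authentication keys and go below the $2f+1$ bound when paths do not overhear each other. Renault and Tomala [9] characterize reliable transmission on general undirected graphs by comparing two candidate attacker sets at a time; see also [10]. We borrow both ideas, and the reliable undirected case of our condition should be regarded as the counterpart of [9] for averaging. Our test is also related to the simulatability condition of Maurer and Wolf [11] and to radio resource testing against Sybil attacks [12]. The tags are one-time authentication codes in the style of [13], and the lower bound is a covering argument in the style of [14]. To our knowledge, the characterization for lossy networks, the exact error formula and the benefit of link failures for averaging are new.

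Section 2 gives the model, Section 3 the algorithm, and Section 4 the analysis. Section 5 evaluates two networks, and Section 6 concludes.

*Notation:* $\mathcal G-F$ is the graph $\mathcal G$ with the nodes of $F$ deleted. For $a\in\mathbb R$ and a real vector $m$, let $h(a,m)=\sum_{i\ge1}m_ia^i$. The indices $\alpha,\beta$ always satisfy $\{\alpha,\beta\}=\{1,2\}$.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Network Model

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. At each time $k\ge1$, every node may broadcast one packet, which is a finite real vector. The link $(i,j)$ is up with probability $p_{ij}\in[0,1]$, independently across links and times. Node $j$ receives the packet of $i$, and knows its sender, exactly when this link is up. We set $p_{ii}=1$.

The graph $\mathcal G$ has an edge $(i,j)$, $i\ne j$, when $p_{ij}>0$. Its maximum out-degree is $\Delta$. It is *undirected* if its edge set is symmetric. The links are *lossy* if $p_{ij}<1$ on every edge, and *reliable* if $p_{ij}=1$ on every edge. For $R,X\subseteq\mathcal V$ and $b\in\mathcal V$, define

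$$\overline R=\{b:\ p_{bu}>0\text{ for some }u\in R\},\qquad q_b(X)=\prod_{j\in X}(1-p_{bj}).$$

Thus $\overline R\supseteq R$ is the set of nodes that $R$ can hear, and $q_b(X)$ is the probability that all of $X$ misses a packet of $b$.

An algorithm specifies the packets and the state $x_i(k)$ of each normal node. They are functions of its initial state, the packets it has received and its private random numbers.

### 2.2 Misbehavior Model

The misbehaving nodes form a fixed unknown set $F$, which belongs to a family $\mathcal F$ of proper subsets of $\mathcal V$. The other nodes are normal.

**Assumption 1.** All nodes know $(p_{ij})$ and $\mathcal F$. For every $F\in\mathcal F$, the graph $\mathcal G-F$ is strongly connected.

**Assumption 2.** At time $0$, every node $i$ announces a value $x_i(0)\in[0,1]$, which all its out-neighbors receive. The initial state of a misbehaving node is, by definition, the value it announces. A missing or invalid announcement is read as $0$.

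**Assumption 3.** At each time $k\ge1$, a misbehaving node broadcasts one arbitrary packet or stays silent. The misbehaving nodes collude and have unlimited computing power. They may know $x(0)$, all past and future link states, and every packet that reaches at least one of them, including those of the current step. They observe nothing else, and they cannot jam links or falsify the sender of a packet.

Strong connectivity is necessary for exact consensus, since $F$ could stay silent. The initial exchange in Assumption 2 is also used in [1]. We assume no isolation mechanism, no shared keys and no statistical model of the attack.

### 2.3 Problem of Interest

Let $\bar x=\frac1N\sum_ix_i(0)$. We ask how small $|x_r(k)-\bar x|$ can eventually be made at a normal node $r$, for all $F\in\mathcal F$, all initial states and all attacks. We say that an algorithm achieves *exact average consensus* if, almost surely, every normal node has $x_r(k)=\bar x$ for all large $k$. A misbehaving node then has no influence beyond choosing its own initial state.

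The goal in [1] is weaker, because detected nodes may be left out. Call $\frac1{|A|}\sum_{i\in A}x_i(0)$ an *admissible average* if $\mathcal V\setminus F\subseteq A\subseteq\mathcal V$. Theorem 3 covers this goal as well.

### 2.4 Blind Triples

Let $F_1,F_2\in\mathcal F$, possibly equal, and let $\emptyset\ne R\subseteq\mathcal V\setminus(F_1\cup F_2)$. Write

$$X_\alpha=\mathcal V\setminus(F_\alpha\cup R)$$

for the nodes outside $R$ that are normal when $F_\alpha$ misbehaves.

**Definition 1.** The triple $(F_1,F_2,R)$ is *blind* if

- **(B1)** $\overline R\setminus R\subseteq F_1\cup F_2$;
- **(B2)** $q_b(F_\alpha)\le q_b(X_\beta)$ for both choices of $(\alpha,\beta)$ and all $b\in\overline R\setminus F_\alpha$.

Condition (B1) says that $R$ hears the rest of the network only through suspects. Condition (B2) says that each coalition overhears at least as well as the nodes it would have to imitate.

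The triple $(F,F,\mathcal V\setminus F)$ is always blind. For each node $r$ that lies outside some member of $\mathcal F$, we can therefore define

$$D_r=\max\big\{\,|\mathcal V\setminus\overline R|:\ (F_1,F_2,R)\text{ is blind and }r\in R\,\big\}.$$

We will show that the optimal error of node $r$ is $D_r/(2N)$.

## 3 DETECTION AND ESTIMATION DESIGN

ODC runs in independent *epochs*. An epoch with parameter $L$ has stages $t=0,\dots,N$. Each stage has $N+1$ *blocks* of $L$ time slots.

### 3.1 Information Sets

Each normal node $v$ keeps a *record* $d_v(t)=(e_v(0),\dots,e_v(t))$. The first entry $e_v(0)$ lists $x_b(0)$ for all $b\in\overline{\{v\}}$. Stage $t$ has three steps.

**Step 1: keys (one block).** In slot $l$, each node $b$ broadcasts a key packet $K_b(t,l)=(a_{bv},c_{bv})_{v\in\mathcal V}$ of $2N$ fresh independent standard Gaussian numbers. Each node stores the well-formed key packets it receives, including its own.

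**Step 2: reports ($N-1$ blocks).** For each stored packet $K_b(t,l)$, node $v$ computes the tag

$$\tau_v(b,t,l)=c_{bv}+h\big(a_{bv},d_v(t)\big).\tag{1}$$

Its information set $\Psi_v(t)$ consists of $e_v(t)$ and these tags. For every $F'\in\mathcal F$ and all distinct $v,r\notin F'$, a copy of $\Psi_v(t)$ is relayed along a fixed path from $v$ to $r$ in $\mathcal G-F'$. The $j$th hop takes place in the $j$th block of this step. A node puts all copies it must send in a block into one packet, and repeats that packet $L$ times.

**Step 3: digests (one block).** Each node $b$ draws a fresh standard Gaussian number $a$ and broadcasts the digest $(a,h(a,d_b(t)))$ in all $L$ slots.

The entry $e_v(t+1)$ consists of the key packets stored in Step 1 and the first well-formed digest received from each in-neighbor in Step 3. Hence the keys of stage $t$ are disclosed only in stage $t+1$, after the tags that use them have been delivered.

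All objects are encoded as real vectors of fixed length, with flags for absent items. A missing or ill-formed copy is replaced by a default one.

### 3.2 Detection Strategies

Fix a normal node $r$. Its *hypotheses* are the sets $F'\in\mathcal F$ with $r\notin F'$. For $v\notin F'$, let $d_v^{F'}(t)$ and $\tau_v^{F'}(b,t,l)$ be the record and tags that $r$ assembles from the copies relayed through $\mathcal G-F'$. For $v=r$, it uses its own record and tags.

At the end of the epoch, $r$ compares every pair of distinct hypotheses $F_1,F_2$. It computes

$$R_t=\{v\notin F_1\cup F_2:\ d_v^{F_1}(t)=d_v^{F_2}(t)\},\qquad t=0,\dots,N.$$

Records are cumulative, so $R_0\supseteq\dots\supseteq R_N\ni r$. Since $|R_0|\le N$, there is a first $t\le N-1$ with

$$R_t=R_{t+1}=:R.\tag{2}$$

For $u\in R$, call $d_u^{F_1}(t+1)=d_u^{F_2}(t+1)$ the *common record* of $u$. If $(F_1,F_2,R)$ is blind, this comparison discards nothing. Otherwise it discards exactly one of the two hypotheses, as follows.

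- *Detection Strategy I (used if (B1) fails).* Choose $b\in\overline R\setminus(R\cup F_1\cup F_2)$ and $u\in R$ with $p_{bu}>0$. If the common record of $u$ contains a stage-$t$ digest $(a,z)$ of $b$ with $z=h(a,d_b^{F_1}(t))$, discard $F_2$. Otherwise discard $F_1$.

- *Detection Strategy II (used if (B1) holds and (B2) fails).* Choose $\alpha,\beta$ and $b\in\overline R\setminus F_\alpha$ with $q_b(F_\alpha)>q_b(X_\beta)$. Choose $u\in R$ with $p_{bu}>0$, where $u=b$ is allowed. Call slot $l$ *uncovered* if the common record of $u$ contains a packet $K_b(t,l)$ and, with the keys read from this packet, no $v\in X_\beta$ satisfies
$$\tau_v^{F_\beta}(b,t,l)=c_{bv}+h\big(a_{bv},d_v^{F_\beta}(t)\big).\tag{3}$$
Let $Z$ be the number of uncovered slots. Discard $F_\alpha$ if
$$Z\le\tfrac12Lp_{bu}\big(q_b(F_\alpha)+q_b(X_\beta)\big),\tag{4}$$
and discard $F_\beta$ otherwise.

### 3.3 Estimation Scheme & ODC Algorithm

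For a hypothesis $F'$, let $Y_{F'}$ be the set of $y\in[0,1]^N$ that agree with all initial values listed in $d_v^{F'}(0)$ for all $v\notin F'$. This set is a box, possibly empty. Let $Y$ be the union of the sets $Y_{F'}$ over the hypotheses that no comparison discards. The output of the epoch is

$$\hat x_r=\frac1{2N}\Big(\min_{y\in Y}\sum_iy_i+\max_{y\in Y}\sum_iy_i\Big),\tag{5}$$

or $1/2$ if $Y$ is empty.

**Algorithm 1: ODC (at node $r$)**

1. Exchange initial states with neighbors.
2. For $L=1,2,4,\dots$:
   - run Steps 1–3 for $t=0,\dots,N$, starting from the record $e_r(0)$;
   - compare all pairs of hypotheses;
   - set the state to $\hat x_r$ and hold it until the next epoch ends.

**Remark 1.** An epoch lasts $(N+1)^2L$ slots, and a packet contains $O(|\mathcal F|N^4L)$ numbers. The computation is polynomial in $N$, $L$ and $|\mathcal F|$. The cost of an epoch is thus polynomial in $N$ and $L$ for a fixed number of attackers, but it can be exponential in $N$ for general families. The nodes never need to compute $D_r$.

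## 4 PERFORMANCE ANALYSIS

Assumptions 1–3 hold throughout this section.

### 4.1 Analysis of ODC

Let $\gamma$ be the smallest positive number of the form $p_{bu}(q_b(X)-q_b(X'))$, where $b,u\in\mathcal V$ and $X,X'\subseteq\mathcal V$. Taking $X=\emptyset$ and $X'=\{b\}$ shows that $\gamma\le p_{bu}$ whenever $p_{bu}>0$. If all edges have the same probability $p<1$, then $\gamma\ge p^2(1-p)^\Delta$.

For a block, a pair $b,u$ with $p_{bu}>0$ and a set $X\not\ni u$, let $n(b,u,X)$ count the slots in which $(b,u)$ is up and all links from $b$ to $X$ are down. Call an epoch *regular* if, in every block and for all such $b,u,X$,

$$|n(b,u,X)-Lp_{bu}q_b(X)|<\gamma L/2.\tag{6}$$

Regularity depends only on the link states, so the attackers cannot affect it.

**Lemma 1.** *An epoch is regular with probability at least $1-2^{\Delta+1}(N+1)^4e^{-\gamma^2L/2}$. In a regular epoch, every normal node receives correct copies of all information sets relayed through $\mathcal G-F$, where $F$ is the true misbehaving set. It also receives the digests of all its normal in-neighbors.*

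*Proof.* The count $n(b,u,X)$ is binomial with parameters $L$ and $p_{bu}q_b(X)$. By Hoeffding's inequality [15], (6) fails with probability at most $2e^{-\gamma^2L/2}$. There are $(N+1)^2$ blocks and at most $N^2$ pairs $b,u$. The count depends on $X$ only through its intersection with $b$ and the out-neighbors of $b$ other than $u$, which leaves at most $2^\Delta$ cases. A union bound gives the first claim.

Taking $X=\emptyset$ in (6) shows that every edge is up at least once in every block. All relays in $\mathcal G-F$ are normal, which gives the other claims. ∎

The next lemma shows that a packet missed by the coalition cannot be used to certify a false record.

**Lemma 2.** *Almost surely, the following hold for all normal nodes $r,b$, all hypotheses $F'$ of $r$, and all stages $t$.*

*(a) If $b\notin F'$ and $d_b^{F'}(t)\ne d_b(t)$, then the stage-$t$ digest $(a,z)$ of $b$ satisfies $z\ne h(a,d_b^{F'}(t))$.*

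*(b) Suppose that no misbehaving node receives $K_b(t,l)$. Let $v\notin F'$ be misbehaving, or normal with $d_v^{F'}(t)\ne d_v(t)$. Then $\tau_v^{F'}(b,t,l)$ is absent or differs from $c_{bv}+h(a_{bv},d_v^{F'}(t))$.*

*Proof.* There are countably many instances, so it suffices to treat one.

(a) Both records are fixed before $a$ is drawn. If they differ, then $h(\cdot,d_b^{F'}(t)-d_b(t))$ is a nonzero polynomial. It vanishes at $a$ with probability zero.

(b) Write $(a,c)=(a_{bv},c_{bv})$ and $(m',\tau')=(d_v^{F'}(t),\tau_v^{F'}(b,t,l))$. Condition on all link states and on all random numbers other than $(a,c)$, including those of the attackers. Suppose that the links from $b$ to $F$ are down in this slot, so that the key packet reaches only normal nodes. Until Step 2 of stage $t$ ends, these nodes use $(a,c)$ at most once, namely when $v$ computes (1). By that time, $r$ holds $(m',\tau')$.

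If $v$ is misbehaving or missed the packet, then $(m',\tau')$ does not depend on $(a,c)$. In this case $\tau'=c+h(a,m')$ has probability zero.

Otherwise, $(m',\tau')$ is a function of $\tau=c+h(a,m)$, where $m=d_v(t)$ was fixed before the stage began. The pair $(a,\tau)$ has a density on $\mathbb R^2$. The equality $\tau'=c+h(a,m')$ is equivalent to

$$\tau'-\tau=h(a,m'-m).$$

For each value of $\tau$ with $m'\ne m$, the right side is a nonconstant polynomial in $a$. The equation therefore has finitely many solutions $a$. By Fubini's theorem, it holds together with $m'\ne m$ with probability zero. ∎

**Lemma 3.** *Almost surely, no normal node discards the true set $F$ in a regular epoch.*

*Proof.* Consider a comparison with $F\in\{F_1,F_2\}$, and let $t$ and $R$ be as in (2). By Lemma 1, the copies under $F$ are correct. This has two consequences.

- Since $R=R_{t+1}$, the common record of each $u\in R$ is its true record $d_u(t+1)$.
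- Since $R=R_t$, each $v\notin R\cup F_1\cup F_2$ has a false record at stage $t$ under the other hypothesis.

Suppose that Strategy I is used. Then $b$ is normal, and its true digest appears in the common record of $u$. The digest matches the record of $b$ under $F$. By Lemma 2(a), it does not match the record under the other hypothesis. Hence the other hypothesis is discarded.

Suppose that Strategy II is used. Note that $u\notin X_\beta\cup F_\alpha$ and $p_{bu}(q_b(F_\alpha)-q_b(X_\beta))\ge\gamma$. All counts below refer to the key block of stage $t$.

**Case 1: $F=F_\beta$.** All nodes of $X_\beta$ are normal, though $b$ may not be. Consider a slot in which $u$ stores a packet of $b$ and the link from $b$ to some $v\in X_\beta$ is up. Then $v$ stores the same packet. Its tag and record arrive correctly, so (3) holds. Therefore

$$Z\le n(b,u,X_\beta)<Lp_{bu}q_b(X_\beta)+\gamma L/2.$$

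Hence (4) holds, and $F_\alpha$ is discarded.

**Case 2: $F=F_\alpha$.** Now $b$ is normal. Each $v\in X_\beta$ either belongs to $F_\alpha$ or lies outside $R\cup F_1\cup F_2$. In the latter case, $d_v^{F_\beta}(t)\ne d_v(t)$. By Lemma 2(b), every slot in which $u$ receives the packet of $b$ and $F_\alpha$ misses it is uncovered. Therefore

$$Z\ge n(b,u,F_\alpha)>Lp_{bu}q_b(F_\alpha)-\gamma L/2.$$

Hence (4) fails, and $F_\beta$ is discarded. ∎

**Theorem 1.** *For every $F\in\mathcal F$, every attack and every $k$, ODC satisfies*

$$|x_r(k')-\bar x|\le\frac{D_r}{2N}\qquad\text{for all normal }r\text{ and all }k'\ge k\tag{7}$$

*with probability at least*

$$1-2^{\Delta+2}(N+1)^4\exp\Big(-\frac{\gamma^2k}{8(N+1)^2}\Big).$$

*In particular, (7) holds almost surely for some finite $k$.*

*Proof.* Consider a regular epoch. By Lemma 1, $x(0)\in Y_F$. By Lemma 3, $Y_F\subseteq Y$.

Let $y\in Y_{F_1}$ and $y'\in Y_{F_2}$, where neither hypothesis is discarded. If $F_1\ne F_2$, their comparison produced a blind triple $(F_1,F_2,R)$ with $r\in R\subseteq R_0$. If $F_1=F_2$, take $R=\mathcal V\setminus F_1$, which also gives a blind triple. In both cases the two hypotheses give the same record $d_u(0)$ for every $u\in R$. Hence $y$ and $y'$ agree on $\overline R$, and they differ in at most $D_r$ coordinates.

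The averages of the vectors in $Y$ thus span an interval of length at most $D_r/N$ that contains $\bar x$. Its midpoint (5) is within $D_r/(2N)$ of $\bar x$.

It remains to bound the probability. The claim is trivial for $k<(N+1)^2$. Otherwise, let $L$ be the parameter of the last epoch completed by time $k$. The next epoch is unfinished, so $k<4L(N+1)^2$. Put $\theta=e^{-\gamma^2L/2}$ and $C=2^{\Delta+1}(N+1)^4$. By Lemma 1, this epoch or a later one is irregular with probability at most

$$\min\Big\{1,\ C\sum_{j\ge0}\theta^{2^j}\Big\}\le2C\theta.$$

Substituting $L>k/(4(N+1)^2)$ completes the proof. ∎

**Remark 2.** Lemma 1 uses independence only over time and among the links leaving one node. Theorem 1 therefore also holds when the two directions of an edge fail together.

### 4.2 Analysis of Arbitrary Algorithms

We next show that the error in (7) cannot be improved, whatever the packet size or computing power.

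**Theorem 2.** *Fix any algorithm. Let $(F_1,F_2,R)$ be blind, and let $x^1,x^2\in[0,1]^N$ agree on $\overline R$. There are attacks by $F_1$ with $x(0)=x^1$ and by $F_2$ with $x(0)=x^2$ under which the state trajectories of $R$ have the same distribution.*

*Consequently, for each $r$ for which $D_r$ is defined, there are a set $F\not\ni r$, an initial vector and an attack such that*

$$\mathbb P\Big(\limsup_{k\to\infty}|x_r(k)-\bar x|\ge\frac{D_r}{2N}\Big)\ge\frac12.$$

*Proof.* We construct an auxiliary system and show that it represents both executions.

The system contains one copy of each node of $R$. For $\alpha=1,2$, it also contains a copy $v^\alpha$ of each $v\in X_\alpha$. All copies run the algorithm with independent random numbers. At time $0$, the copy $v^\alpha$ takes its own value and those of its in-neighbors from $x^\alpha$. The copies in $R$ take the values on which $x^1$ and $x^2$ agree.

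By (B1), each $b\in\overline R$ has at most one copy. At times $k\ge1$, packets are delivered independently as follows.

- If $b\in\overline R$ has a copy, its packet reaches each copy of each $j\ne b$ with probability $p_{bj}$.
- If $b\notin\overline R$, the packet of $b^\alpha$ reaches $j^\alpha$ with probability $p_{bj}$, and reaches no other copy.

Each copy thus listens to at most one copy of each in-neighbor.

Fix $\alpha$. Identify $R$ and the copies $v^\alpha$ with the real normal nodes $\mathcal V\setminus F_\alpha$. The coalition $F_\alpha$ announces its entries of $x^\alpha$ and simulates all copies $v^\beta$ internally. Each $b\in F_\alpha\cap\overline R\cap X_\beta$ broadcasts the packets of $b^\beta$. The other members of $F_\alpha$ stay silent. The real links then give the normal nodes exactly the deliveries prescribed above.

The coalition can generate the deliveries among the simulated copies by itself. It must also supply these copies with the packets of the real nodes $b\in\overline R\setminus F_\alpha$. For such a node $b$, put $q=q_b(F_\alpha)$ and $q'=q_b(X_\beta)$. Condition (B2) gives $q\le q'$.

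If $q'=1$, no delivery is needed. Otherwise, whenever the coalition receives a packet of $b$, it uses that packet with probability $(1-q')/(1-q)\le1$. It then delivers the packet to a random subset of $X_\beta$, drawn from the prescribed distribution conditioned on being nonempty. In all other cases it delivers the packet to no simulated copy.

The packet is delivered to a nonempty set with probability $1-q'$, so the set of receivers has exactly the prescribed distribution. This set depends only on the current links from $b$ to $F_\alpha$ and on fresh random numbers. It is therefore independent of the past and of all other deliveries.

By induction on time, the real and simulated nodes together have the distribution of the auxiliary system. This holds for both values of $\alpha$, which proves the first claim.

For the second claim, take a triple that attains $D_r$. Let $x^2=0$, and let $x^1$ be the indicator vector of $\mathcal V\setminus\overline R$. The two averages differ by $D_r/N$. No trajectory has limiting error below $D_r/(2N)$ with respect to both. Hence one of these two events has probability at most $1/2$ under the common distribution. ∎

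**Theorem 3.** *Statements (i) and (ii) below are equivalent. If $\mathcal F$ is closed under taking subsets, then all four are equivalent. Statements (ii)–(iv) refer to all $F\in\mathcal F$, all initial states and all attacks.*

*(i) Every blind triple satisfies $\overline R=\mathcal V$.*

*(ii) Some algorithm achieves exact average consensus.*

*(iii) Under some algorithm, each normal state converges almost surely to a possibly random admissible average.*

*(iv) Under some algorithm, each normal state converges almost surely, and the expectation of its limit lies in the convex hull of the admissible averages.*

*When (i) holds, ODC achieves (ii).*

*Proof.* Statement (i) says that $D_r=0$ for all $r$. Theorems 1 and 2 therefore give (i)⇔(ii). Clearly (ii)⇒(iii)⇒(iv).

Suppose that $\mathcal F$ is closed under subsets and that some blind triple has $\overline R\ne\mathcal V$. We may assume that some $v\notin\overline R$ lies outside $F_1$. Indeed, if exchanging $F_1$ and $F_2$ does not achieve this, then $\mathcal V\setminus\overline R\subseteq F_1\cap F_2$. By (B1), $\mathcal V=R\cup F_1\cup F_2$. This equality survives the deletion of one node $v\notin\overline R$ from $F_1$. It implies (B1) and $X_\beta\subseteq F_\alpha$, and hence (B2). So the modified triple is blind.

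Apply Theorem 2 with $x^1$ the indicator vector of $v$ and $x^2=0$. In the first execution $v$ is normal, so every admissible average is at least $1/N$. In the second, every admissible average is $0$. The trajectory of a node in $R$ has the same distribution in both, so (iv) fails. ∎

**Remark 3.** The limit on overhearing in Assumption 3 is essential. Suppose the coalition is given every transmitted packet. Then the simulation in Theorem 2 needs no condition (B2), and the proof of Theorem 1 applies with Strategy II omitted. Both theorems hold with (B2) deleted from Definition 1, and link failures bring no benefit.

### 4.3 Analysis of Standard Misbehavior Models

In this subsection $\mathcal G$ is undirected, and $S=\mathcal V\setminus(R\cup F_1\cup F_2)$. We first treat the attackers of [1].

**Corollary 1.** *Let $\mathcal G$ be connected, with lossy links. Let $\mathcal F$ consist of all sets $F$ of pairwise non-adjacent nodes for which $\mathcal G-F$ is connected. Then ODC achieves exact average consensus.*

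*Proof.* Suppose that a blind triple has $\overline R\ne\mathcal V$.

**Case 1: $S=\emptyset$.** Take $v\notin\overline R$, and assume without loss of generality that $v\in F_1$. Its neighbors lie outside $R$ and outside $F_1$, so they lie in $F_2$. Since $v$ has a neighbor, $v\notin F_2$. Thus $v$ is isolated in $\mathcal G-F_2$. That graph is connected and also contains $R$, which is a contradiction.

**Case 2: $S\ne\emptyset$.** Take a shortest path from $R$ to $S$ in $\mathcal G-F_1$. Its interior nodes lie in $F_2\setminus F_1$. There is at least one by (B1), and at most one because $F_2$ contains no edge. Call this node $b$, and let $s\in S$ be the end of the path.

We have $b\in\overline R\setminus F_1$. Since $b$ has no neighbor in $F_2$, all its neighbors in $F_1$ belong to $X_2$. The set $X_2$ also contains the further neighbor $s$. The links are lossy, so $q_b(F_1)>0$, and

$$q_b(X_2)\le(1-p_{bs})\,q_b(F_1)<q_b(F_1).$$

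This contradicts (B2). The result follows from Theorem 3. ∎

**Corollary 2.** *Let $\mathcal F$ consist of all sets of at most $f$ nodes, where $f\ge1$. If $\mathcal G$ is $2f$-connected and the links are lossy, then ODC achieves exact average consensus. With reliable links, $(2f+1)$-connectivity is sufficient, but $2f$-connectivity is not.*

*Proof.* If a blind triple has $\overline R\ne\mathcal V$, then $\overline R\setminus R$ is a vertex cut contained in $F_1\cup F_2$. This is impossible in a $(2f+1)$-connected graph.

In a $2f$-connected graph, the cut must equal $F_1\cup F_2$, and the two sets must be disjoint and of size $f$. The cut is then a minimum cut, so each $b\in F_2$ has a neighbor in $S$. Here $X_2=S\cup F_1$. With lossy links, $q_b(X_2)=q_b(S)q_b(F_1)<q_b(F_1)$, which contradicts (B2).

For the last claim, take the complete graph on $2f+2$ nodes with one edge $\{r,s\}$ removed. It is $2f$-connected. Let $R=\{r\}$, and split the $2f$ nodes other than $r,s$ equally into $F_1$ and $F_2$. With reliable links, $q_b(F_\alpha)=0$ for every $b\in\overline R$. The triple is blind, and $s\notin\overline R$. ∎

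**Remark 4.** Suppose all edges have the same probability $p$, and (B1) holds. Then (B2) is automatic for $b\in R$. For $b\in\overline R\cap(F_\beta\setminus F_\alpha)$, it takes the following form.

- If $0<p<1$, node $b$ has at most as many neighbors in $S$ as in $F_1\cap F_2$.
- If $p=1$, node $b$ has no neighbor in $S$, or has a neighbor in $F_\alpha$.

The first statement implies the second. Hence the optimal error is the same for all $p\in(0,1)$, and it can only increase at $p=1$.

## 5 NUMERICAL EVALUATIONS

The values in this section are computed from the results above, not simulated. All edges have the same probability $p$.

### 5.1 Non-adjacent Misbehaving Nodes

Consider a ladder with $N\ge6$ nodes: two paths of equal length, with corresponding nodes joined by rungs. Let $\mathcal F$ be as in Corollary 1. For every $p\in(0,1)$, ODC reaches the exact average.

Now let $p=1$. Let $R$ be the first rung, let $\{a,b\}$ be the second, and put $F_1=\{a\}$ and $F_2=\{b\}$. Since $a$ and $b$ are adjacent, Remark 4 shows that this triple is blind. Also $|\mathcal V\setminus\overline R|=N-4$. By Theorem 2, a single misbehaving node can force an error of at least $1/2-2/N$ on the first rung, with probability at least $1/2$. For large $N$, this is nearly the error of always guessing $1/2$. The isolation assumption of [1] therefore cannot be dropped for reliable links, although it can be dropped for lossy ones.

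Strategy II explains the difference. Take $p=0.8$, and let $u$ be the neighbor of $b$ in $R$. If $b$ misbehaves, then $a$ and the neighbor of $b$ on the third rung both supply tags. The uncovered fraction of slots is asymptotically at most $p(1-p)^2=0.032$. If $a$ misbehaves, it must imitate both nodes with one receiver. The uncovered fraction is then asymptotically at least $p(1-p)=0.16$. At $p=1$, both numbers vanish.

### 5.2 Colluding Adjacent Nodes

Take disjoint cliques $A,B,C$ of sizes $f,f,f+1$, and join every node of $C$ to every node of $A\cup B$. This graph has connectivity $f+1$.

Let $0<p<1$, and allow any $f$ nodes to misbehave. Suppose that a blind triple has $\overline R\ne\mathcal V$. Then $R$ lies within $A$ or within $B$, say $R\subseteq A$. Choose $b\in C\setminus F_1$. By (B1), $b\in F_2$. Node $b$ is adjacent to all other nodes, and

$$|X_2|\ge|B\cup C|-f=f+1>|F_1|.$$

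Hence $q_b(X_2)<q_b(F_1)$, which contradicts (B2). So ODC tolerates $f$ misbehaving nodes. No algorithm tolerates $f+1$, because $C$ is a cut.

With reliable links, Corollary 2 shows that $\lfloor f/2\rfloor$ misbehaving nodes are tolerated. If one more is allowed, split $C$ into two nonempty sets $F_1,F_2$ of size at most $\lfloor f/2\rfloor+1$, and take $R=A$. Every node of $\overline R$ is in or adjacent to each $F_\alpha$, so the triple is blind. Since $\overline R\ne\mathcal V$, exact consensus is impossible.

**Table 1. Optimal performance with reliable and lossy links**

| Network | Quantity | $p=1$ | $0<p<1$ |
|---|---|---|---|
| Ladder, $N=10$ | Worst-case error at an end node | at least $0.3$ | $0$ |
| Ladder, $N=100$ | Worst-case error at an end node | at least $0.48$ | $0$ |
| Three cliques, $N=31$ | Tolerable misbehaving nodes | $5$ | $10$ |

## 6 CONCLUSION

We have shown that, under Assumptions 1–3, the optimal error of node $r$ in resilient averaging is $D_r/(2N)$, and that ODC attains it in finite time almost surely. Exact consensus is possible precisely when every blind triple hears the whole network. On undirected graphs, lossy links make this condition hold for non-adjacent attackers that leave the normal nodes connected. They can also double the number of colluding attackers that a network tolerates.

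Three questions remain. The first is for which large families of misbehaving sets the dependence of the packet size on $|\mathcal F|$ can be removed. The second is whether the graph and the link probabilities can be learned during an attack. The third is how the condition changes when different receivers of a packet suffer correlated losses.
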